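# Sampling the Taylor Remainder in Frank-Wolfe Methods for Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong and Freund showed that a convex average of $n$ losses with Lipschitz gradients and Hessians can be minimized to accuracy $\varepsilon$ using $O(1/\varepsilon)$ linear minimizations and $O(n/\sqrt\varepsilon)$ evaluations of individual losses. We reduce the second count without increasing the first. In an arbitrary norm, $O(n+\kappa^{1/4}n^{3/4}/\sqrt\varepsilon)$ evaluations suffice, where $\kappa$ is at most the dimension and is logarithmic for the $\ell_1$ and nuclear norms. In the Euclidean norm, $O(n+n^{6/7}\varepsilon^{-2/7})$ evaluations suffice, and $O((n+n^{5/7}\varepsilon^{-2/7})\log\log n)$ suffice when every loss is convex. These exponents were recently attained for unconstrained problems by Newton-type methods. Our method is projection-free, and it also improves the logarithmic factors in both unconstrained bounds.

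## 1. Introduction

This paper concerns the constrained Empirical Risk Minimization problem

$$\text{ERM:}\qquad \min_{x\in\mathcal C}\ F(x):=\frac1n\sum_{i=1}^n f_i(x),$$

where $\mathcal C\subset\mathbb R^p$ and $f_i$ is the loss of observation $i$. We work under the hypotheses of the main convex theorem of Xiong and Freund [20].

**Assumption 1.1.** For a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$:

1. $\mathcal C$ is compact and convex, with diameter $D>0$.
2. A Linear Minimization Oracle (LMO) returns a point of $\arg\min_{s\in\mathcal C}\langle g,s\rangle$ for any $g$.
3. Each $f_i$ is twice differentiable, and $\nabla f_i$ is $L$-Lipschitz on $\mathcal C$, with $L>0$.
4. Each $\nabla^2f_i$ is $\hat L$-Lipschitz on $\mathcal C$ in the induced operator norm.
5. $F$ is convex on $\mathcal C$.

We write $c_1:=LD^2$ and $c_2:=\hat LD^3$.

### 1.1. Individually convex loss functions

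Assumption 1.1 allows non-convex $f_i$. Some of our bounds improve under the following extra condition.

**Assumption 1.2.** Each $f_i$ is convex on $\mathbb R^p$, and items 3 and 4 above hold on $\mathbb R^p$.

Least-squares and logistic losses satisfy this condition. It therefore covers the LASSO, matrix completion with squared loss, and logistic regression.

### 1.2. Motivation and literature review

An *evaluation* is a computation of $\nabla f_i(x)$, possibly together with $\nabla^2f_i(x)$, for one $i$ and one $x$. The Frank-Wolfe method needs $O(c_1/\varepsilon)$ LMO calls, which is optimal in high dimension [9, 12], but it spends $n$ evaluations per call. The Taylor-point Updating Frank-Wolfe method (TUFW) of [20] replaces gradients by Taylor approximations. It guarantees

$$\mathbb E[F(x^k)-F^\star]\le\frac{2c_1+134c_2}{k+1}\quad\text{using } O(n\sqrt k)\text{ evaluations.}\tag{1.1}$$

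We ask:

> *How few evaluations are enough for a method that makes only $O(1/\varepsilon)$ LMO calls?*

Several projection-free methods give partial answers in the Euclidean norm. Conditional gradient sliding [13] uses $O(n/\sqrt\varepsilon)$ evaluations. Variance reduction gives $\tilde O(n+1/\varepsilon^2)$ evaluations [8, 21] or $\tilde O(n+\sqrt n/\varepsilon)$ evaluations [2]. For convex losses, ARCS [18] uses $\tilde O(n+\sqrt{n/\varepsilon})$ evaluations, but its LMO bound is of order $1/\varepsilon^2$.

More is known without the LMO restriction. With gradients alone, the optimal leading term is $n^{3/4}/\sqrt\varepsilon$ under mean-square smoothness [1, 23] and $\sqrt{n/\varepsilon}$ for smooth convex losses [16, 19]. With Hessians and $n=1$ it is $\varepsilon^{-2/7}$ [4, 11, 14].

The closest results to ours concern unconstrained finite sums. Tsedenov and Kovalev [17] obtain $O(n\log n+n^{6/7}\varepsilon^{-2/7})$ evaluations under mean-square Lipschitz Hessians, and leave open whether the factor $\log n$ is needed. Zhang, Chen, Li and Zhang [22] obtain $\tilde O(n+n^{5/7}\varepsilon^{-2/7})$ for convex losses. Both papers prove lower bounds with the same exponents for restricted classes of algorithms. Both methods solve Newton-type subproblems exactly, and neither is projection-free.

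All of these evaluation counts are dimension-free. If polynomial factors in $p$ are acceptable, cutting-plane methods achieve logarithmic dependence on $1/\varepsilon$; see [24]. We do not study that regime, nor non-convex $F$.

### 1.3. Contributions

- In any norm, we keep the error bound (1.1) and reduce its cost to $O(n+\kappa^{1/4}n^{3/4}\sqrt k)$ evaluations, where $\kappa\le p$ depends only on the norm (Section 3).
- Our main result is for the Euclidean norm. With $O(c_1/\varepsilon)$ LMO calls, $O(n+n^{6/7}(c_2/\varepsilon)^{2/7})$ evaluations suffice. Under Assumption 1.2, $O((n+n^{5/7}(c_2/\varepsilon)^{2/7})\log\log n)$ suffice (Section 4). We know of no earlier method that combines this LMO count with the exponent $2/7$, even for $n=1$.
- For convex losses, we bound the total work by the sum of a term independent of $n$ and a nearly linear term independent of $\varepsilon$ (Corollary 4.4(c)). For such losses in the Euclidean norm, this answers the motivating question of [20].
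- For unconstrained problems, we remove the factor $\log n$ from [17] and reduce the logarithmic factors of [22] to $\log\log n$ (Section 5).

Our bounds on accuracy and cost hold in expectation.

### 1.4. Outline

Section 2 describes two methods. Section 3 analyzes the first in an arbitrary norm, and Section 4 analyzes the second in the Euclidean norm. Section 5 treats unconstrained problems.

### 1.5. Notation

Let $[n]:=\{1,\dots,n\}$, let $x^\star$ be an optimal solution, and let $F^\star:=F(x^\star)$. For a differentiable function $\phi$, put

$$V_\phi(u,v):=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle .$$

As in [20], an LMO call costs $\mathrm{fLMO}$ flops, a gradient of $f_i$ costs $O(p)$ flops, and a Hessian of $f_i$ costs $O(p^2)$ flops. The notation $O(\cdot)$ in our formal statements hides only absolute constants. In complexity bounds, $\log\log n$ stands for $J_n:=\lceil\log_2\log_2(n+2)\rceil$.

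## 2. Frank-Wolfe methods with sampled Taylor remainders

Fix an order $q\in\{1,2\}$. The remainder of loss $i$ at $v$, relative to the Taylor point $y$, is

$$R_i(v;y):=\nabla f_i(v)-\nabla f_i(y)-(q-1)\nabla^2f_i(y)(v-y).$$

TUFW drops the remainders, whereas we estimate their average by sampling. This control variate appears in [7].

Let $\mathcal S(m)$ be the law of a random subset of $[n]$ that contains each index independently with probability $1/m$. Such a set $S$ can be generated in $O(1+|S|)$ operations by drawing the geometric gaps between its elements.

**Proposition 2.1.** Let $S\sim\mathcal S(m)$. For any vectors $u_1,\dots,u_n$,

$$\frac mn\sum_{i\in S}u_i-\frac1n\sum_{i=1}^nu_i=\frac1n\sum_{i=1}^n\zeta_iu_i,$$

where the $\zeta_i$ are independent and satisfy $\mathbb E\zeta_i=0$, $\mathbb E|\zeta_i|\le2$ and $\mathbb E\zeta_i^2\le m$.

*Proof.* Take $\zeta_i:=m\mathbf 1\{i\in S\}-1$. Then $\mathbb E\zeta_i=0$, $\mathbb E|\zeta_i|=2(1-1/m)$ and $\mathbb E\zeta_i^2=m-1$. ∎

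The first method keeps the usual Frank-Wolfe step and tracks the remainder recursively. A recursive Hessian-aided estimator was used for non-convex Frank-Wolfe in [15], where the factor $n^{3/4}$ also arises. The forgetting factor $1-\gamma_{k-1}$ is as in [5].

**Algorithm 1 (Remainder-Sampling Frank-Wolfe).** The input is $x^0\in\mathcal C$ and an integer $h\ge1$. Use $q=2$ and $\gamma_k:=2/(k+2)$. For $k=0,1,\dots$:

1. Set $j:=\lfloor\sqrt{k/h}\rfloor$ and $m:=h(2j+1)$.
2. If $k=hj^2$, set $y:=x^k$, compute $\nabla F(y)$ and $\nabla^2F(y)$, and set $r^k:=0$. Otherwise draw $S\sim\mathcal S(m)$ and set
$$r^k:=(1-\gamma_{k-1})r^{k-1}+\frac mn\sum_{i\in S}\big[R_i(x^k;y)-(1-\gamma_{k-1})R_i(x^{k-1};y)\big].$$
3. Set $g^k:=\nabla F(y)+\nabla^2F(y)(x^k-y)+r^k$.
4. Compute $s^k\in\arg\min_{s\in\mathcal C}\langle g^k,s\rangle$ and set $x^{k+1}:=x^k+\gamma_k(s^k-x^k)$.

The second method is for the Euclidean norm. It accesses $\mathcal C$ only through a routine $\mathrm{FW}_\delta(a)$, which returns $w\in\mathcal C$ with

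$$\langle w-a,w-u\rangle\le\delta\quad\text{for all }u\in\mathcal C.\tag{2.1}$$

The routine applies the standard Frank-Wolfe method to $\frac12\|\cdot-a\|^2$ until (2.1) holds. By [9, Theorem 2], one of the first $K\ge2$ iterates has Frank-Wolfe gap at most $27D^2/(4(K+2))$. Hence $\mathrm{FW}_\delta$ makes $O(1+D^2/\delta)$ LMO calls, each with $O(p)$ further flops.

The inner procedure runs stochastic conditional gradient sliding [13] on an auxiliary average $\psi=\frac1n\sum_i\psi_i$. It stops as soon as an iterate leaves a ball, so remainders are sampled only where they are small. Below, $R_i^\psi$ is the remainder of $\psi_i$, and $J\ge1$ is a parameter.

**Algorithm 2 ($\mathrm{Local}(\psi,z,\beta,\rho,\Lambda)$).** For $j\in[J]$ define

$$\omega_j:=2^{-2^{J-j}},\qquad m_j:=\big\lceil5\sqrt{\omega_j\Lambda/\beta}\,\big\rceil,\qquad M:=\sum_{j=1}^Jm_j,\qquad\delta:=\frac{\rho^2}{32M}.$$

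Start with $w:=y:=z$. For epochs $j=1,\dots,J$:

1. Put $\omega:=\omega_j$, $m:=m_j$ and $w_0:=\bar w_0:=w$. Put $\mu:=0$ if $j=1$, and $\mu:=\omega$ otherwise. Compute $\nabla\psi(y)$, and also $\nabla^2\psi(y)$ if $q=2$. Define
$$\alpha_t:=\frac{2\omega t}{m(m+1)},\quad B_t:=\frac{\omega t(t+1)}{m(m+1)},\quad\sigma_t:=\frac2{t+1},\quad\mu_t:=\mu\,\frac{m+1-t}m .$$
2. For $t=1,\dots,m$, draw $S\sim\mathcal S(m)$ and set
$$\begin{aligned}
v_t&:=(1-\sigma_t)\bar w_{t-1}+\sigma_tw_{t-1},\\
g_t&:=\nabla\psi(y)+(q-1)\nabla^2\psi(y)(v_t-y)+\frac mn\sum_{i\in S}R^\psi_i(v_t;y),\\
d_t&:=g_t+\mu_t\big(g_t-\nabla\psi(y)\big),\\
w_t&:=\mathrm{FW}_\delta(w_{t-1}-\alpha_td_t/\beta),\\
\bar w_t&:=(1-\sigma_t)\bar w_{t-1}+\sigma_tw_t .
\end{aligned}$$
Set $w:=w_t$. If $\|w-z\|>\rho$, leave both loops.
3. Draw $t\in[m]$ with probability $\alpha_t/\omega$ and set $y:=v_t$.

For each epoch that was started, let $\tau$ denote its last step. Return $(\theta,\hat w,w)$, where $\theta$ is the sum of the weights $B_\tau$ and $\hat w$ is the average of the points $\bar w_\tau$ with these weights.

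Since $\frac12\le\sum_j\omega_j<1$ and $\sum_j\sqrt{\omega_j}<2$, we have

$$0<\theta<1,\qquad\theta\ge\tfrac12\ \text{ unless }\ \|w-z\|>\rho,\qquad M\le J+10\sqrt{\Lambda/\beta}.\tag{2.2}$$

**Algorithm 3 (Remainder-Sampling Sliding).** The input is $x^0\in\mathcal C$, $\varepsilon>0$, $q$, $J$ and a parameter $\nu\ge1$.

1. Set $\Delta:=\Delta_0:=\max\{\varepsilon,512c_q/\nu\}$. Let $x$ be the point $\hat w$ returned by $\mathrm{Local}(F,x^0,\Delta_0/(2D^2),D,L)$.
2. While $\Delta>\varepsilon$, perform the following *stage*.
   - Set $T:=(\Delta_0/\Delta)^{2/(3q+1)}$, $\beta:=T\Delta/(2D^2)$, $\rho:=D/\sqrt T$, $A:=T$ and $z:=x$.
   - While $A<4T$, define $\psi_i(v):=(A+1)f_i\big(\frac{Ax+v}{A+1}\big)$, compute $(\theta,\hat w,w):=\mathrm{Local}(\psi,z,\beta,\rho,L/T)$, and update
   $$x\leftarrow\frac{Ax+\theta\hat w}{A+\theta},\qquad z\leftarrow\frac{z+w}2,\qquad A\leftarrow A+\theta .$$
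   - Halve $\Delta$.
3. Return $x$.

Several ingredients come from earlier work. Contracted objectives such as $\psi$ are used in [6, 17]. Charging long moves to a potential underlies Monteiro-Svaiter and ball acceleration [3, 14], and accepting a fraction of the planned weight appears in [4]. The correction in $d_t$ and the random Taylor point adapt the subsolver of [22]. Doubly exponential weights appear in [16].

What makes these ingredients work with an LMO is the stopping rule together with the midpoint update of $z$. Every call to Local either raises $A$ by at least $\frac12$ or contributes a fixed negative term to a potential. No line search or accurate proximal point is required.

## 3. Convergence Guarantees in an Arbitrary Norm

Let $\kappa\ge1$ be a constant such that every finite martingale difference sequence $(\xi_l)$ in $\mathbb R^p$ satisfies

$$\mathbb E\Big\|\sum_l\xi_l\Big\|_*^2\le\kappa\sum_l\mathbb E\|\xi_l\|_*^2.\tag{3.1}$$

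The Euclidean norm has $\kappa=1$, so by John's theorem $\kappa=p$ is valid for every norm. When $\|\cdot\|$ is the $\ell_1$ or nuclear norm, one may take $\kappa=O(\log 2p)$ [10]. Put $\bar\kappa:=\min\{\kappa,n\}$.

**Definition 3.1.** *Rule-$\kappa$* sets $h:=\max\{1,\lfloor\sqrt{n/\kappa}\rfloor\}$.

**Proposition 3.2.** With Rule-$\kappa$, the first $k$ iterations of Algorithm 1 use $O(n+\bar\kappa^{1/4}n^{3/4}\sqrt k)$ evaluations in expectation.

*Proof.* Exactly $m=h(2j+1)$ iterations share a given value of $j$. Together they make one full pass and sample at most $n$ indices in expectation. At most $1+\sqrt{k/h}$ values of $j$ occur, and $h\ge\frac12\sqrt{n/\bar\kappa}$. ∎

**Theorem 3.3.** Under Assumption 1.1, Algorithm 1 with Rule-$\kappa$ satisfies, for all $k\ge1$,

$$\mathbb E[F(x^k)-F^\star]\le\frac{2c_1+120c_2}{k+1}.$$

Combining these two statements gives the overall complexity.

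**Corollary 3.4.** For $\varepsilon\le c_1+c_2$, the expected number of flops needed to reach $\mathbb E[F(x^k)-F^\star]\le\varepsilon$ is

$$O\left((\mathrm{fLMO}+p^2)\frac{c_1+c_2}\varepsilon+p^2\Big[n+\bar\kappa^{1/4}n^{3/4}\sqrt{\frac{c_1+c_2}\varepsilon}\Big]\right).$$

For TUFW the bracket is $n\sqrt{(c_1+c_2)/\varepsilon}$. Our bound is never of larger order, and for small $\varepsilon$ the bracket is smaller by the factor $(n/\bar\kappa)^{1/4}$. In the regime $n\gg p$ studied in [20], this is an improvement in every norm.

### 3.1. Proofs of results

**Lemma 3.5.** The error $e^k:=g^k-\nabla F(x^k)$ satisfies $(k+1)\mathbb E\|e^k\|_*\le60\hat LD^2$ for all $k\ge0$.

*Proof.* Let $k_j:=hj^2\le k<k_{j+1}$ and $y=x^{k_j}$. Since $e^{k_j}=0$, we may assume $k>k_j$. For $j\ge1$ and $k_j\le t\le k$,

$$\|x^t-y\|\le D\sum_{l=k_j}^{t-1}\frac2{l+2}\le2D\ln\frac{k_{j+1}}{k_j}\le\frac{4D}j .$$

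Hence for every $j\ge0$ these iterates lie within distance $r:=D\min\{1,5/(j+1)\}$ of $y$.

On the part of $\mathcal C$ within distance $r$ of $y$, the map $R_i(\cdot;y)$ is $\hat Lr$-Lipschitz and has dual norm at most $\hat Lr^2/2$. For $k_j<t\le k$, the vector $u_{it}:=R_i(x^t;y)-(1-\gamma_{t-1})R_i(x^{t-1};y)$ therefore satisfies $\|u_{it}\|_*\le\frac32\gamma_{t-1}\hat LrD$. Thus

$$t(t+1)\|u_{it}\|_*\le U:=\frac{15k\hat LD^2}{j+1}.$$

By Proposition 2.1, $e^t=\frac{t-1}{t+1}e^{t-1}+\frac1n\sum_i\zeta_{it}u_{it}$. Multiplying by $t(t+1)$ and summing gives

$$k(k+1)e^k=\frac1n\sum_{t=k_j+1}^k\sum_{i=1}^n\zeta_{it}\,t(t+1)u_{it}.$$

Each $u_{it}$ is determined before the sample of iteration $t$ is drawn. In lexicographic order of $(t,i)$, the summands are therefore martingale differences, and there are at most $mn$ of them. The triangle inequality and (3.1) give, respectively,

$$k(k+1)\mathbb E\|e^k\|_*\le2mU\qquad\text{and}\qquad k(k+1)\mathbb E\|e^k\|_*\le mU\sqrt{\kappa/n}.$$

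Moreover $mU\le30hk\hat LD^2$. If $n<\kappa$, then $h=1$ and the first bound proves the claim. Otherwise $h\sqrt{\kappa/n}\le1$ and the second bound does. ∎

*Proof of Theorem 3.3.* Let $\varepsilon_k:=F(x^k)-F^\star$. The choice of $s^k$ and convexity give

$$\langle\nabla F(x^k),s^k-x^k\rangle\le\langle\nabla F(x^k),x^\star-x^k\rangle+\langle e^k,x^\star-s^k\rangle\le-\varepsilon_k+D\|e^k\|_* .$$

By smoothness, $\varepsilon_{k+1}\le(1-\gamma_k)\varepsilon_k+\gamma_kD\|e^k\|_*+\gamma_k^2c_1/2$. Multiplying by $(k+1)(k+2)$ and applying Lemma 3.5 yields

$$(k+1)(k+2)\mathbb E\varepsilon_{k+1}\le k(k+1)\mathbb E\varepsilon_k+120c_2+2c_1 .$$

Summing these inequalities proves the theorem. ∎

## 4. Convergence Guarantees in the Euclidean Norm

From now on $\|\cdot\|$ is Euclidean. Put $L_1:=L$ and $L_2:=\hat L$, so that $c_q=L_qD^{q+1}$. The analysis uses only the following two properties of the losses.

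**Condition $(\mathrm M_q)$.** On $\mathcal C$, the function $F$ is convex and $\nabla F$ is $L$-Lipschitz. For all $v,y\in\mathcal C$,

$$\frac1n\sum_i\|R_i(v;y)\|^2\le L_q^2\|v-y\|^{2q}.$$

**Condition $(\mathrm S_q)$.** On the convex set $\mathcal C^+:=\{2u-v:u,v\in\mathcal C\}$, the function $F$ is convex and $\nabla F$ is $L$-Lipschitz. For all $v,y\in\mathcal C$,

$$\frac1n\sum_i\|R_i(v;y)\|^2\le4L_q\|v-y\|^{q-1}V_F(v,y).$$

**Proposition 4.1.** For $q\in\{1,2\}$, Assumption 1.1 implies $(\mathrm M_q)$, and Assumption 1.2 implies $(\mathrm S_q)$.

*Proof.* The first claim follows from Taylor's theorem. For the second, recall that a nonnegative function $\phi$ on $\mathbb R^p$ with $H$-Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2H\phi$.

For $q=1$, apply this fact to $V_{f_i}(\cdot,y)$. For $q=2$, the inequality for a single loss is [22, Lemma 5.1], and it can be verified as follows. Fix $a:=v-y$ and let $\phi(b):=V_{f_i}(b+a,b)\ge0$. Its gradient is $\nabla\phi(b)=R_i(b+a;b)$, which is $2\hat L\|a\|$-Lipschitz in $b$. Apply the same fact at $b=y$. In both cases, average over $i$. ∎

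**Definition 4.2.** *Rule-$\sqrt n$* sets $(\nu,J):=(\sqrt n,1)$. *Rule-$n$* sets $(\nu,J):=(n,J_n)$.

Both rules satisfy

$$\omega_1\nu\le\sqrt n,\qquad\omega_j^2=\omega_{j-1}\quad(2\le j\le J).\tag{4.1}$$

**Theorem 4.3.** Suppose that items 1 and 2 of Assumption 1.1 and Condition $(\mathrm M_q)$ hold. Run Algorithm 3 with Rule-$\sqrt n$, or with Rule-$n$ provided that $(\mathrm S_q)$ also holds. Define

$$Q_q:=\max\Big\{1,\frac{512c_q}{\nu\varepsilon}\Big\}^{2/(3q+1)}.$$

Then the output $x\in\mathcal C$ satisfies $\mathbb E[F(x)-F^\star]\le\varepsilon$. In expectation, the algorithm uses

- $O(nJQ_q)$ evaluations of order $q$,
- $O(c_1/\varepsilon+J^2Q_q^2)$ LMO calls, and
- $O(\sqrt{c_1/\varepsilon}+JQ_q)$ inner steps of Local.

**Corollary 4.4.** Suppose that Assumption 1.1 holds and $\varepsilon\le c_1$. With a suitable order and rule, Algorithm 3 reaches expected accuracy $\varepsilon$ using, in expectation, $O(c_1/\varepsilon)$ LMO calls, $O(N)$ evaluations, and

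$$O\Big((\mathrm{fLMO}+p)\frac{c_1}\varepsilon+p^2\Big[N+\sqrt{\frac{c_1}\varepsilon}\Big]\Big)$$

flops.

**(a)** One may take $N=n+\min\big\{n^{3/4}(c_1/\varepsilon)^{1/2},\ n^{6/7}(c_2/\varepsilon)^{2/7}\big\}$.

**(b)** Under Assumption 1.2, one may take $N=\big(n+\min\big\{n^{1/2}(c_1/\varepsilon)^{1/2},\ n^{5/7}(c_2/\varepsilon)^{2/7}\big\}\big)\log\log n$.

**(c)** Under Assumption 1.2, the choice $q=1$ uses no Hessians, and its expected number of flops is

$$O\Big((\mathrm{fLMO}+p)\frac{c_1}\varepsilon+np(\log\log n)^2\Big).$$

Table 1 compares these results with earlier bounds.

**Table 1.** Orders of the oracle counts for accuracy $\varepsilon$, with $c:=c_1+c_2$. In the unconstrained rows, $D$ is the initial distance to a minimizer. The last two rows require convex losses.

| Method | Setting | LMO calls | Evaluations |
|---|---|---|---|
| Frank-Wolfe [9] | any norm | $c_1/\varepsilon$ | $nc_1/\varepsilon$ |
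| TUFW [20] | any norm | $c/\varepsilon$ | $n\sqrt{c/\varepsilon}$ |
| **Corollary 3.4** | any norm | $c/\varepsilon$ | $n+\bar\kappa^{1/4}n^{3/4}\sqrt{c/\varepsilon}$ |
| Sliding [13] | Euclidean | $c_1/\varepsilon$ | $n\sqrt{c_1/\varepsilon}$ |
| Tsedenov-Kovalev [17] | unconstrained | not applicable | $n\log n+n^{6/7}(c_2/\varepsilon)^{2/7}$ |
| **Corollary 4.4(a)** | Euclidean | $c_1/\varepsilon$ | $n+n^{6/7}(c_2/\varepsilon)^{2/7}$ |
| Zhang et al. [22] | unconstrained | not applicable | $\tilde O(n+n^{5/7}(c_2/\varepsilon)^{2/7})$ |
| **Corollary 4.4(b)** | Euclidean | $c_1/\varepsilon$ | $(n+n^{5/7}(c_2/\varepsilon)^{2/7})\log\log n$ |

Relative to TUFW, Corollary 4.4 lowers the exponents of both $n$ and $1/\varepsilon$ in the evaluation count. It also removes $c_2$ from the LMO count, and it replaces the overhead $p^2/\varepsilon$ by $p/\varepsilon+p^2/\sqrt\varepsilon$.

### 4.1. Proofs of results

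We analyze one inner step, then one call to Local, and then one stage.

In the first two lemmas, the $\psi_i$ satisfy $(\mathrm M_q)$ with constants $(\Lambda,\Lambda_q)$ in place of $(L,L_q)$. Under Rule-$n$ they also satisfy $(\mathrm S_q)$ with these constants. Fix $u\in\mathcal C$ and write $V:=V_\psi$. Within an epoch, define

$$\Phi_t:=\psi+\mu_tV(\cdot,y),\qquad P_t:=B_t\big(\Phi_{t+1}(\bar w_t)-\psi(u)\big)+\frac\beta2\|w_t-u\|^2,$$

and let $\xi_t:=d_t-\nabla\Phi_t(v_t)=(1+\mu_t)(g_t-\nabla\psi(v_t))$.

**Lemma 4.5.** Every executed inner step satisfies

$$P_t-P_{t-1}+\alpha_tV(u,v_t)\le\alpha_t\mu V(u,y)+\beta\delta+\alpha_t\langle\xi_t,u-w_{t-1}\rangle+\frac{\alpha_t^2}\beta\|\xi_t\|^2-\frac{\mu B_t}{2m}V(v_t,y).$$

*Proof.* Put $a_t:=w_t-w_{t-1}$. The definitions give

$$B_t=B_{t-1}+\alpha_t,\qquad\alpha_t=\sigma_tB_t,\qquad\bar w_t-v_t=\sigma_ta_t,\qquad B_t\sigma_t^2\le\frac{4\omega}{m^2}.\tag{4.2}$$

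The function $\Phi_t$ is convex on $\mathcal C$, its gradient is $2\Lambda$-Lipschitz, and $V_{\Phi_t}=(1+\mu_t)V\ge V$. Let $\lambda_t$ be its linearization at $v_t$. Then

$$\begin{aligned}
B_t\Phi_t(\bar w_t)&\le B_{t-1}\lambda_t(\bar w_{t-1})+\alpha_t\lambda_t(w_t)+\Lambda B_t\sigma_t^2\|a_t\|^2\\
&\le B_{t-1}\Phi_t(\bar w_{t-1})+\alpha_t\big[\psi(u)+\mu V(u,y)-V(u,v_t)\big]\\
&\qquad+\alpha_t\langle d_t-\xi_t,w_t-u\rangle+\Lambda B_t\sigma_t^2\|a_t\|^2 .
\end{aligned}\tag{4.3}$$

Property (2.1) and Young's inequality give, respectively,

$$\alpha_t\langle d_t,w_t-u\rangle\le\frac\beta2\big(\|w_{t-1}-u\|^2-\|w_t-u\|^2-\|a_t\|^2\big)+\beta\delta,\tag{4.4}$$

$$-\alpha_t\langle\xi_t,w_t-u\rangle\le\alpha_t\langle\xi_t,u-w_{t-1}\rangle+\frac{\alpha_t^2}\beta\|\xi_t\|^2+\frac\beta4\|a_t\|^2.\tag{4.5}$$

Next we claim that

$$\Phi_t(\bar w_t)-\Phi_{t+1}(\bar w_t)=\frac\mu mV(\bar w_t,y)\ge\frac\mu{2m}V(v_t,y)-\frac\Lambda2\sigma_t^2\|a_t\|^2.\tag{4.6}$$

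This is trivial if $\mu=0$. If $\mu>0$, then Rule-$n$ is in use, so $V(\cdot,y)$ is nonnegative and has $\Lambda$-Lipschitz gradient on $\mathcal C^+$. Hence

$$V(v_t,y)\le V(v_t,y)+V(2\bar w_t-v_t,y)\le2V(\bar w_t,y)+\Lambda\|\bar w_t-v_t\|^2 .$$

Since $\mu/m\le1$, this proves (4.6).

Now combine (4.3)–(4.6). The total coefficient of $\|a_t\|^2$ on the right is

$$\frac32\Lambda B_t\sigma_t^2-\frac\beta4\le\frac{6\Lambda\omega}{m^2}-\frac\beta4\le0,$$

because $m^2\ge25\omega\Lambda/\beta$. Dropping this term proves the lemma. ∎

**Lemma 4.6.** Let $\ell:=\Lambda_q(2\rho)^{q-1}$ and suppose that $\beta\ge128\ell/\nu$. Then the output of Local satisfies

$$\mathbb E\Big[\theta\big(\psi(\hat w)-\psi(u)\big)+\frac\beta2\|w-u\|^2\Big]\le\frac\beta2\|z-u\|^2+\frac{\beta\rho^2}{16}.$$

*Proof.* Whether step $t$ of an epoch is executed is decided before its sample is drawn. If it is executed, then $w_0,\dots,w_{t-1}$ lie within distance $\rho$ of $z$, and so does their convex combination $v_t$. The Taylor point $y$ is either $z$ or a point $v_s$ of the previous epoch. Therefore $\|v_t-y\|\le2\rho$.

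Let $\mathbb E_t$ denote expectation conditional on the history before the sample of step $t$. Proposition 2.1 gives $\mathbb E_t\xi_t=0$. Since $\alpha_t^2\le4\omega B_t/m^2$ by (4.2), it also gives

$$\frac{\alpha_t^2}\beta\mathbb E_t\|\xi_t\|^2\le\frac{4(1+\mu)^2\omega B_t}{\beta nm}\cdot\frac1n\sum_i\|R_i^\psi(v_t;y)\|^2.\tag{4.7}$$

In the first epoch $\mu=0$, and the average in (4.7) is at most $4\ell^2\rho^2$ by $(\mathrm M_q)$. Using $B_t\le\omega_1$, $\ell\le\beta\nu/128$ and (4.1), we bound (4.7) by

$$\frac{16\omega_1^2\ell^2\rho^2}{\beta nm}\le\frac{\beta\rho^2}{1024m}.$$

In later epochs $\nu=n$ and $\mu=\omega$, and the average is at most $4\ell V(v_t,y)$ by $(\mathrm S_q)$. Then (4.7) is at most

$$\frac{64\omega\ell B_t}{\beta nm}V(v_t,y)\le\frac{\mu B_t}{2m}V(v_t,y),$$

which is cancelled by the last term in Lemma 4.5.

For epoch $j$, with last step $\tau$ and Taylor point $y$, put

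$$X_j:=P_\tau-P_0,\qquad Y_j:=\sum_{t\le\tau}\alpha_tV(u,v_t),\qquad Z_j:=\omega_j^2V(u,y).$$

Set all three to zero if the epoch is not started. Multiply Lemma 4.5 by the indicator that step $t$ is executed, take expectations, and sum over $t$. This gives

$$\mathbb E[X_1+Y_1]\le m_1\beta\delta+\frac{\beta\rho^2}{1024},\qquad\mathbb E[X_j+Y_j]\le m_j\beta\delta+\mathbb EZ_j\quad(j\ge2).$$

Epoch $j\ge2$ starts exactly when epoch $j-1$ finishes without leaving the ball. Its Taylor point is then drawn with probabilities $\alpha_t/\omega_{j-1}$. Since $\omega_j^2=\omega_{j-1}$ and $Y_{j-1}\ge0$, we obtain $\mathbb EZ_j\le\mathbb EY_{j-1}$. Summing over $j$ and using $Y_J\ge0$ yields

$$\mathbb E\sum_jX_j\le M\beta\delta+\frac{\beta\rho^2}{1024}\le\frac{\beta\rho^2}{16}.$$

Finally, $\Phi_{\tau+1}\ge\psi$ on $\mathcal C$, so every started epoch satisfies

$$X_j\ge B_\tau\big(\psi(\bar w_\tau)-\psi(u)\big)+\frac\beta2\big(\|w_\tau-u\|^2-\|w_0-u\|^2\big).$$

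The squared distances telescope across epochs, and Jensen's inequality for $\psi$ completes the proof. ∎

**Lemma 4.7.** Under the hypotheses of Theorem 4.3, suppose that a stage starts with $\mathbb E[F(x)-F^\star]\le\Delta$. Then it ends with $\mathbb E[F(x)-F^\star]\le\Delta/2$, and it makes at most $29T$ calls to Local in expectation.

*Proof.* We first check that Lemma 4.6 applies. Let $\pi(v):=(Ax+v)/(A+1)$, which maps each of $\mathcal C$ and $\mathcal C^+$ into itself. We have

$$\nabla\psi(v)=\nabla F(\pi(v)),\quad R_i^\psi(v;y)=R_i(\pi(v);\pi(y)),\quad V_\psi(v,y)=(A+1)V_F(\pi(v),\pi(y)).$$

Since $A\ge T$, Conditions $(\mathrm M_q)$ and $(\mathrm S_q)$ pass from the $f_i$ to the $\psi_i$ with $\Lambda=L/T$ and $\Lambda_q=L_q/T^q$. Using $\rho=D/\sqrt T$ and $T^{(3q+1)/2}=\Delta_0/\Delta\ge512c_q/(\nu\Delta)$, we get

$$\frac{128\ell}\nu\le\frac{256c_q}{\nu D^2}\,T^{-(3q-1)/2}\le\frac{T\Delta}{2D^2}=\beta.\tag{4.8}$$

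Denote the updated variables by $x^+$, $z^+$ and $A^+$. Then $A^+x^+=(1-\theta)Ax+\theta(A+1)\pi(\hat w)$, and the two coefficients sum to $A^+$. By convexity,

$$A^+F(x^+)\le(1-\theta)AF(x)+\theta\psi(\hat w),\qquad\psi(x^\star)\le AF(x)+F^\star .$$

It follows that

$$A^+\big(F(x^+)-F^\star\big)\le A\big(F(x)-F^\star\big)+\theta\big(\psi(\hat w)-\psi(x^\star)\big).$$

The midpoint update gives the identity

$$\|z^+-x^\star\|^2=\tfrac12\|z-x^\star\|^2+\tfrac12\|w-x^\star\|^2-\tfrac14\|w-z\|^2 .$$

Define $\Psi:=A(F(x)-F^\star)+\beta\|z-x^\star\|^2$. Apply Lemma 4.6 with $u=x^\star$, conditionally on the history before the call. Together with the last two displays, it gives

$$\mathbb E\Big[\Psi^++\frac\beta4\|w-z\|^2\ \Big|\ \text{history}\Big]\le\Psi+\frac{\beta\rho^2}{16}.\tag{4.9}$$

Let $N_1$ count the calls with $\theta\ge\frac12$, and let $N_2$ count the others. The stage ends once $A$ has grown by $3T$, so $N_1\le6T+1\le7T$. By (2.2), each call counted by $N_2$ has $\|w-z\|>\rho$.

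Every call has $\theta\ge2\omega_1/(m_1(m_1+1))$, a quantity that is fixed during the stage. The number of calls is therefore a bounded stopping time, and we may sum (4.9) up to it:

$$\mathbb E\Psi_{\rm end}+\frac{\beta\rho^2}4\mathbb EN_2\le T\Delta+\beta D^2+\frac{\beta\rho^2}{16}(7T+\mathbb EN_2).$$

Substituting $\beta D^2=T\Delta/2$ and $\beta\rho^2=\Delta/2$ gives

$$\mathbb E\Psi_{\rm end}+\frac{3\Delta}{32}\mathbb EN_2\le2T\Delta .$$

Since $\Psi_{\rm end}\ge4T(F(x)-F^\star)\ge0$, the expected gap is at most $\Delta/2$ and $\mathbb EN_2\le22T$. ∎

*Proof of Theorem 4.3.* The initial call to Local has the parameters corresponding to $T=1$ and $\Delta=\Delta_0$, so (4.8) holds for it. Its radius is $D$, so $\theta\ge\frac12$ by (2.2). Lemma 4.6 with $u=x^\star$ gives

$$\mathbb E[F(x)-F^\star]\le\tfrac98\beta D^2\le\Delta_0 .$$

The accuracy claim follows from Lemma 4.7 by induction over the stages.

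It remains to count operations. An epoch makes one full pass and samples at most $n$ indices in conditional expectation. A call to Local therefore costs $O(nJ)$ evaluations in conditional expectation. By (2.2), it takes at most

$$M\le J+\frac{10}T\sqrt{2c_1/\Delta}$$

inner steps. Each step makes $O(1+D^2/\delta)=O(MT)$ LMO calls. By Lemma 4.7, a stage thus uses, in expectation,

- $O(nJT)$ evaluations,
- $O(MT)=O(JT+\sqrt{c_1/\Delta})$ inner steps, and
- $O(M^2T^2)=O(J^2T^2+c_1/\Delta)$ LMO calls.

The initial call obeys the same bounds. From one stage to the next, $1/\Delta$ doubles and $T$ grows by a factor of at least $2^{2/7}$. Throughout, $1/\Delta\le1/\varepsilon$ and $T\le Q_q$. Summing the geometric series proves the theorem. ∎

*Proof of Corollary 4.4.* Proposition 4.1 supplies the hypotheses of Theorem 4.3. Each evaluation costs $O(p^q)$ flops, as does the remaining arithmetic of each inner step. Each iteration of $\mathrm{FW}_\delta$ costs $O(\mathrm{fLMO}+p)$ flops.

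For (a), use Rule-$\sqrt n$ and the order $q$ with the smaller $Q_q$. Then $nQ_q=O(N)$ and $Q_q^2\le Q_1^2=O(c_1/\varepsilon)$.

For (b), first suppose that $c_1/\varepsilon\ge J_n^2$. Use Rule-$n$ and the order with the smaller $Q_q$. Then $nJ_nQ_q=O(N)$, and

$$J_n^2Q_q^2\le J_n^2+512\,\frac{J_n^2}n\cdot\frac{c_1}\varepsilon=O(c_1/\varepsilon).$$

If $c_1/\varepsilon<J_n^2$, use Rule-$\sqrt n$ with $q=1$. This takes $O(c_1/\varepsilon)$ LMO calls and $O(nJ_n)$ evaluations.

For (c), make the same case distinction with $q=1$ throughout, and use $J_n\sqrt{nc_1/\varepsilon}\le nJ_n^2+c_1/\varepsilon$. ∎

## 5. Specializing to Unconstrained Problems

For $q=2$, the evaluation count in Theorem 4.3 does not depend on $L$. The theorem therefore applies in the settings of [17] and [22], where gradients need not be globally Lipschitz.

**Corollary 5.1.** Let the $f_i$ be twice continuously differentiable on $\mathbb R^p$. Let $F$ be convex, with a minimizer of norm at most a known $r>0$, and let $\hat L>0$.

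**(a)** Suppose that $\frac1n\sum_i\|\nabla^2f_i(u)-\nabla^2f_i(v)\|^2\le\hat L^2\|u-v\|^2$ for all $u,v$. Then expected accuracy $\varepsilon$ can be reached with an expected number of evaluations

$$O\big(n+n^{6/7}(\hat Lr^3/\varepsilon)^{2/7}\big).$$

**(b)** If every $f_i$ is convex and has an $\hat L$-Lipschitz Hessian, the expected number of evaluations can be taken to be

$$O\big(\big(n+n^{5/7}(\hat Lr^3/\varepsilon)^{2/7}\big)\log\log n\big).$$

Part (a) has the order of the lower bound in [17, Theorem 2] at every accuracy, and it shows that the term $n\log n$ in their upper bound can be replaced by $n$. Part (b) is within a factor $\log\log n$ of the lower bound in [22, Section 4].

Those lower bounds are proved for span-type and zero-respecting algorithms, respectively. The first also uses mean-square smoothness, so it does not show that the exponent $6/7$ is necessary under the individual bounds of Assumption 1.1. We leave that question open, along with whether the factor $\log\log n$ in part (b) can be removed.

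### 5.1. Proofs of results

*Proof of Corollary 5.1.* Let $\mathcal C$ be the ball of radius $r$ about the origin. Its LMO is explicit, $D=2r$, and $\mathcal C^+$ is the ball of radius $3r$. In both cases $\nabla^2F$ is $\hat L$-Lipschitz. Hence $\nabla F$ is Lipschitz on $\mathcal C^+$ with constant $L:=\|\nabla^2F(0)\|+3\hat Lr$, which is obtained from $n$ evaluations.

Condition $(\mathrm M_2)$ follows by applying Jensen's inequality to

$$R_i(v;y)=\int_0^1\big[\nabla^2f_i(y+s(v-y))-\nabla^2f_i(y)\big](v-y)\,ds .$$

In case (b), the inequality in $(\mathrm S_2)$ also holds, because its proof in Proposition 4.1 uses only convexity and the Lipschitz property of the Hessians. Now apply Theorem 4.3 with $q=2$, using Rule-$\sqrt n$ for (a) and Rule-$n$ for (b). ∎
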